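\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\ex}{\mathbf e}
\newcommand{\bj}{\mathbf j}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\dr}{d_{\rm reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{\Large\bf The phase of the kernel in anisotropic functional deconvolution with irregular design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bivariate functional deconvolution is studied on a product design whose densities have zeros of orders $\beta_1$ and $\beta_2$. The known rates for such designs concern kernels that keep wavelets localized. We prescribe only the moduli of the Fourier coefficients of the kernel. The minimax exponent then depends on their phases, and we find the exact interval of its values. Dispersion can only improve the exponent over Besov balls with $p<2$, and can only worsen it when $p>2$. For a quadratic chirp, the exponent is an explicit function of the irrationality exponent of the chirp rate. For $p\le2$ the best exponent holds on an open dense set of phases, so that for $\beta_1\le1$ an arbitrarily small change of phase removes the effect of the first zero. Finally, one explicit kernel has the best exponent on every Besov ball, but for $\beta_1>1$ adaptation between two balls under this kernel costs a power of the sample size.

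\medskip
{\bf AMS Subject Classification: 62G05, 62G20, 62G08}
\end{abstract}

\section{Introduction.}

Let $\TT=\mathbb R/\mathbb Z$, and suppose that a real function $f$ on $\TT^2$ has to be recovered from
\begin{equation}\label{model}
Y_{il}=(Gf)(t_i,x_l)+\sigma\varepsilon_{il},\qquad (Gf)(t,x)=\int_\TT g(t-s)f(s,x)\,ds,
\end{equation}
where $1\le i\le N$ and $1\le l\le M$. The points $t_i$ cut $\TT$ into $N$ arcs of equal mass under a probability density $h_1$, and the points $x_l$ cut it into $M$ arcs of equal mass under a density $h_2$. The kernel $g$ is real and known. It is common to all profiles $x_l$, except in Theorem \ref{th:prof}. The conditions on the errors are those of Benhaddou (2019).

\medskip\noindent
{\bf Assumption A.1.} One has $(\varepsilon_{il})_{i\le N}=A^l\eta^l$, where the matrices $A^l$ are non-random and all the $\eta_i^l$ are independent and centered, with unit variances and uniformly bounded sub-Gaussian norms $\|\eta_i^l\|_{\psi_2}$. For some $0<\alpha\le1$, the eigenvalues of $A^l(A^l)^T$ are at most $c_2N^{1-\alpha}$. Whenever a lower bound on the risk is asserted, the errors are also Gaussian and these eigenvalues are at least $c_1N^{1-\alpha}$, with $c_1>0$. We write $n=MN^\alpha$.

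\medskip
Wavelet deconvolution goes back to Donoho (1995) and Abramovich and Silverman (1998). On a regular design the rates are determined by the decay of the moduli of the Fourier coefficients of $g$; see Johnstone et al.\ (2004) and, for the bivariate model, Benhaddou, Pensky and Picard (2013). A condition on the moduli is also all that Benhaddou (2026) asks of the kernels for random designs with densities bounded away from zero.

Design densities with zeros were treated in regression by Chesneau (2007) and Antoniadis, Pensky and Sapatinas (2014), in inverse problems by Pensky (2013), and in functional deconvolution by Benhaddou (2019). The last two papers add a localization condition. In Benhaddou (2019, Assumption A.2), the vaguelette associated with a wavelet of scale $2^{-j}$ must have support of length $O(2^{-j})$. This excludes dispersive kernels, which delay different frequencies by different amounts, as the frequency sweeps used in seismic exploration do.

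The idea that spreading a sparse signal protects it against missing data is familiar from Donoho and Stark (1989), Romberg (2009) and Puy et al.\ (2012). Kapitanski and Rodnianski (1999) showed that the Besov regularity of a periodic quadratic chirp depends on a continued fraction expansion. Diophantine approximation also enters the boxcar rates of Johnstone and Raimondo (2004), but there it acts through small Fourier coefficients, which are absent here.

Our question is which minimax rates are possible in (\ref{model}) when localization is dropped and only the moduli are prescribed. We allow zeros of any order and all $1\le p\le\infty$. We determine the interval of possible exponents, and the previously known exponent turns out to be one of its endpoints: the worst one for $p<2$ and the best one for $p>2$. We compute the exponent for power-law dispersion and for every quadratic chirp. We prove that, for $p\le2$, the best exponent holds on an open dense set of phases. We also show that the phase can make adaptation within logarithmic factors impossible, although such adaptation is available in the papers on design zeros cited above. To our knowledge, the dependence of these minimax rates on the phase has not been studied before.

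Section 2 constructs an estimator that needs no localization. Section 3 states the lower and upper bounds and their consequences, and Section 4 gives the proofs.

\section{Estimation Algorithm.}

Put $\ex(y)=e^{2\pi iy}$. For $t\in\TT$, let $|t|$ be the distance to $0$. The $L^2$-norm is $\|\cdot\|$, and $\|\phi\|_h^2=\int\phi^2h$. Positive constants $c,C$ do not depend on $M$, $N$, $f$ or the resolution levels, and $n$ is taken large. We always write $K=2^j$ and $K_i=2^{j_i}$.

\medskip\noindent
{\bf Assumption A.2.} For some $\nu>0$, the Fourier coefficients of $g$ satisfy $|g_m|\asymp(1+|m|)^{-\nu}$, $m\in\mathbb Z$. The operator $G$ is understood as the Fourier multiplier $(g_m)$ in the variable $t$.

\medskip\noindent
{\bf Assumption A.3.} For some $\beta_1,\beta_2\ge0$, one has $h_i(t)\asymp|t|^{\beta_i}$, $i=1,2$.

\medskip
Fix an integer $L>\max(\beta_1,\beta_2)$, which plays the role of the regularity of a wavelet. On each arc between design points, let $\Pi_1$ be polynomial interpolation at the $L$ consecutive points $t_i$ starting from the left end of the arc. Define $\Pi_2$ in the same way from the $x_l$, and let $\widetilde Y=(\Pi_1\otimes\Pi_2)Y$.

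Let $V:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $V_j$ be the multiplier $V(m/K)$, and put $\Delta_0=V_0$, $\Delta_j=V_j-V_{j-1}$. Let $\chi$ be smooth and even, supported in $1/4\le|y|\le8L$ and equal to $1$ for $1/2\le|y|\le4L+2$. Let $X_j$ be the multiplier $\chi(m/K)$ for $j\ge1$, and let $X_0$ be the projection onto the frequencies $|m|\le4L+2$.

We need a dyadic decomposition that gives almost no weight to data near the origin. Let $w$ be the multiple of $\sin^{2L}(\pi t)$ with mean one, and define
\[
w_j(t)=w(4Kt),\qquad P_j\phi=V_j(w_j\phi),\qquad D_0=P_0,\qquad D_j=P_j-P_{j-1}.
\]
The frequencies of $w_j-1$ are $\pm4K,\dots,\pm4LK$. Hence $P_j$ reproduces the frequencies $|m|\le K$ and annihilates those with $|m|\ge(4L+2)K$. It follows that $\sum_jD_j\phi=\phi$ in $L^2$ and that $D_j=V_{j+1}D_j=D_jX_j$. By Poisson summation, the kernel of $D_j$ satisfies, for every $k$,
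\begin{equation}\label{ker}
|D_j(t,y)|\le C_kK(1+K|t-y|)^{-k}\min(1,K|y|)^{2L}.
\end{equation}
For $\bj=(j_1,j_2)$, the tensor products are denoted by $D_\bj$, $X_\bj$ and $\Delta_\bj$.

At level $j$, partition $\TT$ into the shells $S_{j,r}=\{r/4<|t|\le r/2\}$ for $r=1,\frac12,\dots,\frac2K$, and $S_{j,r}=\{|t|\le r/2\}$ for $r=1/K$. Let $J=\lceil\log_2n\rceil$. For $\omega=(j_1,r_1;j_2,r_2)$ with $j_1,j_2\le J$, put
\[
S_\omega=S_{j_1,r_1}\times S_{j_2,r_2},\qquad E_\omega=r_1K_1r_2K_2,\qquad
\lambda_\omega^2=\frac{\ln^2n}{n\,r_1^{\beta_1}r_2^{\beta_2}},\qquad T_\omega=1_{S_\omega}D_\bj G .
\]
For an operator $T$ with values in $L^2(S_\omega)$, consider the closed, convex, symmetric set
\[
\cC_\omega(T)=\big\{\xi\in L^2(S_\omega):\ \|\xi\|\le\lambda_\omega\sqrt{E_\omega},\ \ \|T^*\xi\|_\infty\le\lambda_\omega\|T\|_{1\to2}\big\}.
\]
Let $\widehat z_\omega$ be the element of smallest norm in $1_{S_\omega}D_\bj\widetilde Y+\cC_\omega(T_\omega)$. The estimator is
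\begin{equation}\label{est}
\widehat f=\sum_\omega G^{-1}(V_{j_1+1}\otimes V_{j_2+1})\widehat z_\omega .
\end{equation}
As in Abramovich and Silverman (1998), denoising precedes inversion. The minimum-norm step is a variant of the dual form of the lasso (Osborne, Presnell and Turlach (2000)), and the constraints are of the kind used by Cand\`es and Tao (2007) and Juditsky and Nemirovski (2020).

The phase enters through the blocks $\Gamma_j=K^\nu X_jg$ and two concentration functions,
\[
Q_j(r)=\frac1K\sup_y\int_{|t-y|\le r}\Gamma_j^2(t)\,dt,\qquad
W_j(r)=\sup_{\|\phi\|_\infty\le1}\int_{|t|\le r}(\Gamma_j*\phi)^2(t)\,dt .
\]
By A.2 and Parseval's identity, both are bounded by a constant.

\begin{lemma}\label{lem:T}
Let $T=T_\omega$ or $T=1_{S_\omega}X_\bj G$. Then $\|T\|_{2\to2}\le CK_1^{-\nu}$, and
\[
\|T\|_{1\to2}^2\le CK_1^{1-2\nu}K_2\,Q_{j_1}(r_1),\qquad \|T\|_{\infty\to2}^2\le CK_1^{-2\nu}\,r_2\,W_{j_1}(r_1).
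\]
\end{lemma}

\section{Convergence rates and asymptotic optimality.}

For $1\le p,q\le\infty$, put $\delta=1/p-1/2$, $s_i^*=s_i-\delta$ and $s_i'=\min(s_i,s_i^*)$.

\medskip\noindent
{\bf Assumption A.4.} The function $f$ lies in the Besov ball of mixed smoothness
\[
B=B^{s_1,s_2}_{p,q}(A)=\big\{f:\ \big\|\big(K_1^{s_1}K_2^{s_2}\|\Delta_\bj f\|_p\big)_\bj\big\|_{\ell^q}\le A\big\},
\]
where $s_1',s_2'>1/2$ and $\max(s_1+\nu,s_2)<L$. The grid satisfies
\begin{equation}\label{grid}
n\le CN^{(2s_1'+2\nu+\beta_1)/(1+\beta_1)},\qquad n\le CM^{(2s_2'+\beta_2)/(1+\beta_2)}.
\end{equation}

Up to a change of radius, $B$ is the ball usually defined by tensor wavelet coefficients. Condition (\ref{grid}) makes the interpolation error no larger than the noise. Some relation between $M$ and $N$ is needed, since additional profiles cannot fill the gaps between the $t_i$. Assumptions A.1--A.4 are in force from now on.

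Let $R(B)=\inf_{\tilde f}\sup_{f\in B}\EE\|\tilde f-f\|^2$ be the minimax risk, and define
\[
\rho(u,v)=\frac{2(s_1^*+u\delta)}{2(s_1^*+u\delta)+2\nu+v},\qquad
\dr=\min\Big\{\rho(1,1),\ \rho(0,0),\ \frac{2s_2}{2s_2+1},\ \frac{2s_2^*}{2s_2^*+\beta_2}\Big\},
\]
\[
d(\gamma)=\min\{\dr,\ \rho(\gamma,\beta_1)\},\qquad
(d_-,d_+)=\begin{cases}(d(0),d(1)),&p\le2,\\ (d(1),d(0)),&p>2.\end{cases}
\]
Then $d_-\le d_+$. The exponent $\dr$ does not involve $\beta_1$, and $d_-=d_+=\dr$ when $\beta_1=0$.

\begin{theorem}\label{th:low}
For every kernel, $R(B)\ge cn^{-d_+}$.
\end{theorem}

\begin{lemma}\label{lem:dev}
Let $\zeta_\omega=1_{S_\omega}D_\bj(\widetilde Y-Gf)$. Then $\EE\|\zeta_\omega\|^4\le n^C$, and
\[
\Pr\big(\zeta_\omega\notin\cC_\omega(T_\omega)\text{ for some }\omega\big)\le Ce^{-c\ln^2n}.
\]
\end{lemma}

For $0<d\le\dr$, consider the half-plane
\[
\cH_d=\{(u,v):\ 2(1-d)(s_1^*+u\delta)\ge d(2\nu+v)\}.
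\]
A point with $0\le u\le1$ and $v\ge0$ belongs to $\cH_d$ exactly when $\rho(u,v)\ge d$. We say that $g$ satisfies {\bf condition $H(d)$} if there are a constant $C$ and a function $b$ such that the following holds for all $j$ and all $\tau\in[0,1]$.
\begin{itemize}
\item If $p\le2$, then $Q_j(K^{-\tau})\le CK^{-b(\tau)}$, and $\cH_d$ contains $(b(\tau),\,\beta_1\tau)$ and $(b(\tau)+1-\tau,\,\beta_1\tau+1-\tau)$.
\item If $p>2$, then $W_j(K^{-\tau})\le CK^{-b(\tau)}$, and $\cH_d$ contains $(1-b(\tau),\,\beta_1\tau+1-\tau)$.
\end{itemize}

\begin{theorem}\label{th:up}
(i) If $g$ satisfies $H(d)$, then $\sup_{f\in B}\EE\|\widehat f-f\|^2\le Cn^{-d}\ln^8n$. Every kernel satisfies $H(d_-)$.

(ii) Suppose that another real kernel $\tilde g$ satisfies A.2 and $H(d)$, with the same $\nu$, and that $\inf_m\operatorname{Re}(g_m/\tilde g_m)>0$. Then, under the kernel $g$, one has $R(B)\le n^{-d+o(1)}$.
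\end{theorem}

The next two results concern kernels which all have the same moduli:
\begin{equation}\label{phase}
g_0=1,\qquad g_m=\overline{g_{-m}}=(1+m)^{-\nu}\,\ex(\theta(m)),\quad m\ge1.
\end{equation}
Let $\epsilon_m=\pm1$ be the Rudin--Shapiro signs, for which $\sup_t|\sum_{m=1}^k\epsilon_m\ex(mt)|\le C\sqrt k$ for all $k$ (Rudin (1959)). Put $\theta_\gamma(m)=m^\gamma$ for $0\le\gamma<1$, and $\theta_1(m)=\epsilon_m/4$.

\begin{theorem}\label{th:pow}
For $\theta=\theta_\gamma$, $0\le\gamma\le1$, one has
\[
cn^{-d_\gamma}\le R(B)\le\sup_{f\in B}\EE\|\widehat f-f\|^2\le Cn^{-d_\gamma}\ln^8n,
\]
where
\[
d_\gamma=\min\big\{d(\gamma),\ \ \rho\big(0,(1-\gamma)\beta_1\big),\ \ \rho\big(\gamma,\gamma+(1-\gamma)\beta_1\big)\big\}.
\]
Since $d_\gamma$ moves continuously from $d(0)$ to $d(1)$, the set of minimax exponents of kernels satisfying A.2 is exactly $[d_-,d_+]$.
\end{theorem}

The irrationality exponent $\mu(a)\in[2,\infty]$ of an irrational number $a$ is the supremum of those $\mu$ for which $|a-b/k|<k^{-\mu}$ for infinitely many fractions $b/k$. It equals $2$ for almost every $a$.

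\begin{theorem}\label{th:chirp}
Let $\theta(m)=am^2$. Consider a sequence of grids along which $n\to\infty$ and the ratio of consecutive values of $\ln n$ tends to one. Then
\[
\liminf\frac{-\ln R(B)}{\ln n}=
\begin{cases}
d(0),& a\text{ rational},\\
d\big(2/\mu(a)\big),& a\text{ irrational},\ p\le2,\\
d(1),& a\text{ irrational},\ p>2.
\end{cases}
\]
The estimator (\ref{est}) attains this exponent. If $a$ is rational or $\mu(a)=2$, the lower limit is a limit.
\end{theorem}

\begin{theorem}\label{th:gen}
Fix $g_0$ and any moduli satisfying A.2, and let $g_m=|g_m|\ex(\theta(m))$, $m\ge1$. Give the phases $\theta\in\TT^{\mathbb N}$ the uniform metric. There is an open dense set $\mathcal O$ of phases, independent of the design, the errors and the ball, such that
\[
R(B)=n^{-d_++o(1)}\qquad\text{for all }\theta\in\mathcal O\text{ and }p\le2 .
\]
If $\beta_1\le1$, this exponent equals $\dr$.
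\end{theorem}

\begin{theorem}\label{th:adapt}
Let $\theta(m)=\epsilon_m/8$ in (\ref{phase}).

(i) For every ball $B$, with any $1\le p\le\infty$, one has $R(B)=n^{-d_++o(1)}$.

(ii) Let $\beta_1>1$, $s>1/2$ and $\bar d=2s/(2s+2\nu+\beta_1)$. Suppose that A.4 holds for $B'=B_{1,q}^{s+1/2,s_2}(A)$ and for $B''=B_{\infty,q}^{s,s_2}(A)$, with $s_2$ so large that the last two terms of $\dr$ exceed $\bar d$ for both balls. Then, for some $c_0>0$,
\[
R(B')+R(B'')\le Cn^{-\bar d-c_0},\qquad\text{whereas}\qquad cn^{-\bar d}\le R(B'\cup B'')\le Cn^{-\bar d}\ln^8n .
\]
\end{theorem}

When $1/h_1$ and $1/h_2$ are integrable, letting the kernel vary between profiles does not enlarge the interval.

\begin{theorem}\label{th:prof}
Let $\beta_1,\beta_2<1$. Suppose that each profile $x_l$ has its own kernel, and that these kernels satisfy A.2 with common constants. Then $cn^{-d_+}\le R(B)\le Cn^{-d_-}\ln^8n$.
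\end{theorem}

\begin{remark}\rm
For $\beta_1,\beta_2<1$, the exponent of Benhaddou (2019, equation (39)) is $d(0)$. Its univariate counterpart is in Pensky (2013, Theorem 1). In this range, $d_-<d_+$ exactly when $\rho(0,\beta_1)<\dr$, which is the only regime where $\beta_1$ affects that exponent. By Theorem \ref{th:prof}, localization is not needed to attain $d(0)$. It is needed for the matching lower bound: by Theorem \ref{th:gen}, in this regime the exponent $d(0)$ holds only on a nowhere dense set of phases.
\end{remark}

\begin{remark}\rm
Take $p=1$, $\nu=2$, $s_1=5/2$, $s_2=2$, $\beta_1=4/5$, $\beta_2=1/2$ and $M=N$. Then (\ref{grid}) holds and $[d_-,d_+]=[5/11,1/2]$. The exponent in Theorem \ref{th:chirp} is $5/11$ for rational and Liouville $a$, and otherwise equals
\[
\min\Big\{\frac12,\ \frac{10\mu(a)+5}{22\mu(a)+5}\Big\}.
\]
\end{remark}

\begin{remark}\rm
The reversal at $p=2$ has a simple cause. A signal is hard to detect when $G$ focuses it on the zero of $h_1$. Under a dispersive kernel such a signal must be spread out. At fixed energy, spreading raises the $L^p$-norm if $p<2$ and lowers it if $p>2$.
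\end{remark}

\begin{remark}\rm
The estimator (\ref{est}) does not use $s_1,s_2,p,q$ or $A$. The estimator behind Theorem \ref{th:up}(ii) uses the ball, and Theorem \ref{th:adapt}(ii) shows that this cannot be avoided in general. We do not claim that the logarithmic factors are sharp. For $\alpha<1$, fractional Gaussian noise of unit variance satisfies the upper eigenvalue bound in A.1 but not the lower one, so only our upper bounds apply to it.
\end{remark}

\section{Proofs.}

By H\"older's and Nikolskii's inequalities, every $f\in B$ satisfies
\begin{equation}\label{blocks}
\|X_\bj f\|_p\le CK_1^{-s_1}K_2^{-s_2},\qquad \|\Delta_\bj f\|+\|X_\bj f\|\le CK_1^{-s_1'}K_2^{-s_2'}.
\end{equation}
Since $s_i'>1/2$, the dyadic expansions of $f$ and $Gf$ converge uniformly.

Let $\psi_{jk}$, $0\le k<K$, be periodized Meyer wavelets with infinitely differentiable Fourier transform. They are orthonormal, their spectrum lies in $K/3\le|m|\le4K/3$, and $K^{-1/2}\psi_{jk}(t)$ decays faster than any power of $1+K|t-k/K|$.

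\medskip\noindent
{\bf Proof of Theorem \ref{th:low}.} All the lower bounds rest on the following lemma.

\begin{lemma}\label{lem:cube}
Let $u,\tau\in[0,1]$. Let $f_1,\dots,f_E$ be real orthonormal functions of $t$, with spectrum in $K/3\le|m|\le4K/3$, such that, for all signs and all $k$,
\[
\Big\|\sum_k\pm f_k\Big\|_p\le CK^{(u-1)\delta}\sqrt E,\qquad \|Gf_k\|_{h_1}^2\le CK^{-2\nu-\beta_1\tau}.
\]
Then
\begin{equation}\label{cube}
R(B)\ge c\min\big\{K^{-2(s_1^*+u\delta)},\ EK^{2\nu+\beta_1\tau}/n\big\}.
\end{equation}
If such functions exist at all levels, with $E\asymp K^v$, then $R(B)\ge cn^{-\rho(u,v+\beta_1\tau)}$. The same holds for functions of $x$, with $(s_2,0,h_2,\beta_2)$ in place of $(s_1,\nu,h_1,\beta_1)$.
\end{lemma}

\noindent{\it Proof.} Choose $\kappa$ so that $E\kappa^2$ is a small multiple of the minimum in (\ref{cube}). Then all the functions $\kappa\sum_k\pm f_k$ lie in $B$. Put $\phi=Gf_k$. Each design arc has mass $1/N$, so Bernstein's inequality gives
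\[
\frac1N\sum_i\phi^2(t_i)\le\|\phi\|_{h_1}^2+\frac1N\int|(\phi^2)'|\le CK^{-2\nu}\big(K^{-\beta_1\tau}+K/N\big).
\]
By A.1, the Kullback divergence between neighboring vertices of the cube is therefore at most
\begin{equation}\label{KL}
Cn\kappa^2K^{-2\nu}\big(K^{-\beta_1\tau}+K/N\big).
\end{equation}
The first term is bounded by the choice of $\kappa$. If $K^{1+\beta_1}\le N$, the second term does not exceed the first. Otherwise, since $\kappa^2\le K^{-2s_1'}$, the second term is at most $CnK^{1-2s_1'-2\nu}/N$, which is bounded by (\ref{grid}).

Assouad's lemma (Tsybakov (2009, Theorem 2.12)) states that bounded divergences between neighbors force a risk of at least $cE\kappa^2$. This is (\ref{cube}), and balancing its two terms gives the rate. For a function of $x$ alone, $Gf=g_0f$, and the same calculation applies with $M$ in place of $N$. $\Box$

\medskip\noindent
\underline{\bf The phase-free cases.} Take the wavelets $\psi_{jk}$ with $0\le k<E=\lceil K^u\rceil$. The first hypothesis holds because $\|\sum_k\pm\psi_{jk}\|_p\le CK^{-\delta}E^{1/p}$. In the variable $t$, use $(u,\tau)=(1,0)$ and $(0,0)$. In the variable $x$, use $(u,\tau)=(1,0)$ and $(0,1)$, noting that $\|\psi_{j0}\|_{h_i}^2\le CK^{-\beta_i}$. Together these give $R(B)\ge cn^{-\dr}$.

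\medskip\noindent
\underline{\bf The focused case.} Let $\Psi_j=K^{-\nu}G^{-1}\psi_{j0}$, so that $\|\Psi_j\|\asymp1$. Take $E=1$, $f_1=\Psi_j/\|\Psi_j\|$ and $\tau=1$. By interpolation with the $L^2$-norm, the first hypothesis holds with $u=\gamma$ provided that
\begin{equation}\label{focus}
\|\Psi_j\|_1\le CK^{(\gamma-1)/2}\ \text{ if }p\le2,\qquad \|\Psi_j\|_\infty\le CK^{(1-\gamma)/2}\ \text{ if }p>2.
\end{equation}
Thus (\ref{focus}) at all levels implies $R(B)\ge cn^{-d(\gamma)}$. By the Cauchy--Schwarz inequality, (\ref{focus}) always holds with $\gamma=1$ if $p\le2$, and with $\gamma=0$ if $p>2$. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:T}.} The first bound follows from $D_j=D_jX_j$ and A.2. Next, $X_j=V_{j+i}X_j$ for a fixed $i$ with $2^i\ge8L$. So both $D_j$ and $X_j$ have the form $Z_jX_j$ with $|Z_j(t,y)|\le CK(1+K|t-y|)^{-4}$. If $|t|\le r$ and $r\ge1/K$, then $1+|y|/r\le2(1+K|t-y|)$. The Cauchy--Schwarz inequality now gives
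\[
\int_{|t|\le r}(Z_j\phi)^2\le C\int\frac{\phi^2(y)\,dy}{(1+|y|/r)^2}\le C\sup_y\int_{|t-y|\le r}\phi^2 .
\]
Given $F$, let $F_2$ be the result of applying $D_{j_2}$, respectively $X_{j_2}$, in the variable $x$. Use the last display with $\phi=K_1^{-\nu}\Gamma_{j_1}*F_2(\cdot,x)$, and integrate over $x\in S_{j_2,r_2}$. If $F$ is a point mass, then $F_2$ is a point mass in $t$ times a function of $x$ with norm $O(K_2^{1/2})$. This proves the second bound. If $\|F\|_\infty\le1$, then $\|F_2\|_\infty\le C$, which proves the third. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:dev}.} Put $\zeta=\widetilde Y-Gf$ and $h=h_1\otimes h_2$. We first show that
\begin{equation}\label{subg}
\|\ip\zeta\phi\|_{\psi_2}\le Cn^{-1/2}\|\phi\|_{1/h}.
\end{equation}
An arc $I$ has $h_1$-mass of order $|I|(\operatorname{dist}(0,I)+|I|)^{\beta_1}$. Hence adjacent design arcs have comparable lengths, all at most $C\ell$, where $\ell=N^{-1/(1+\beta_1)}$. The local Lagrange polynomials are therefore uniformly bounded, and
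\begin{equation}\label{stab}
\|\Pi_1y\|_{h_1}^2\le CN^{-1}\sum_iy_i^2,\qquad y\in\mathbb R^N .
\end{equation}
The analogous bound holds for $\Pi_2$. By duality, the coefficients of the linear form $\varepsilon\mapsto\ip{(\Pi_1\otimes\Pi_2)\varepsilon}\phi$ have Euclidean norm at most $C(MN)^{-1/2}\|\phi\|_{1/h}$. With A.1, this proves (\ref{subg}) for the random part of $\zeta$.

For the deterministic part, let $F$ be a trigonometric polynomial of degree at most $2K$. Let $I^*$ be the union of a design arc $I$ and the next $L-1$ arcs. Taylor's formula gives
\[
\sup_I|F-\Pi_1F|^2\le C|I|^{2k-1}\int_{I^*}|F^{(k)}|^2,\qquad 1\le k\le L .
\]
The left side is also at most $C\int_{I^*}(KF^2+K^{-1}F'^2)$. Indeed, use $k=1$ if $K|I|\le1$, and otherwise use Sobolev's inequality on subarcs of length $1/K$. Bernstein's inequality then yields
\begin{equation}\label{interp}
\sum_I\sup_I|F-\Pi_1F|^2\le CK\min(1,K\ell)^{2L-1}\|F\|^2 .
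\end{equation}
Dividing by $N$ bounds $\|F-\Pi_1F\|_{h_1}^2$. Moreover, by (\ref{grid}),
\[
\sum_jK^{-s_1'-\nu}(K/N)^{1/2}\min(1,K\ell)^{L-1/2}\le CN^{-1/2}\ell^{\,s_1'+\nu-1/2}\le Cn^{-1/2},
\]
and the same holds in the variable $x$. Write $1-\Pi_1\Pi_2=(1-\Pi_1)+(1-\Pi_2)-(1-\Pi_1)(1-\Pi_2)$, apply this to each $\Delta_\bj Gf$, and sum using (\ref{blocks}). Norms of tensor products of Hilbert space operators multiply, so $\|(1-\Pi_1\Pi_2)Gf\|_h\le Cn^{-1/2}$. This completes the proof of (\ref{subg}).

For $t\in S_{j,r}$ one has $r/4\le|t|+1/K\le(|y|+1/K)(1+K|t-y|)$. Therefore (\ref{ker}) implies
\begin{equation}\label{wker}
|D_j(t,y)|\,h_i(y)^{-1/2}\le Cr^{-\beta_i/2}K(1+K|t-y|)^{-2}.
\end{equation}
By (\ref{subg}) and (\ref{wker}), each value $\zeta_\omega(t,x)$ has $\psi_2$-norm at most $C\lambda_\omega\sqrt{K_1K_2}/\ln n$. By Minkowski's inequality, $\|\zeta_\omega\|$ has $\psi_2$-norm at most $C\lambda_\omega\sqrt{E_\omega}/\ln n$. This gives the moment bound and handles the first constraint.

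Each value of $T_\omega^*\zeta_\omega$ equals $\ip\zeta{D_\bj^*\phi}$ for a non-random $\phi\in L^2(S_\omega)$ with $\|\phi\|\le\|T_\omega\|_{1\to2}$. By (\ref{subg}), (\ref{wker}) and Young's inequality, its $\psi_2$-norm is at most $C\lambda_\omega\|T_\omega\|_{1\to2}/\ln n$. The function $T_\omega^*\zeta_\omega$ is a trigonometric polynomial of degrees $O(K_1)$ and $O(K_2)$, so its supremum is at most twice its maximum over a grid of $O(K_1K_2)$ points. A union bound finishes the proof. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:up}.} Both parts reduce to one deterministic inequality.

\begin{lemma}\label{lem:key}
Let $g$ satisfy $H(d)$, let $T$ be as in Lemma \ref{lem:T}, and let $\|F\|_p\le CK_1^{-s_1}K_2^{-s_2}$. If $\xi\in2\cC_\omega(T)$ and $\|\xi\|^2\le\ip{TF}\xi$, then $K_1^{2\nu}\|\xi\|^2\le Cn^{-d}\ln^2n$.
\end{lemma}

\noindent{\it Proof.} Let $p\le2$. Put $Q=Q_{j_1}(r_1)$ and $E=\max\{1,\|\xi\|^2/(4\lambda_\omega^2)\}$, so that $1\le E\le E_\omega$. Then
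\[
\|T^*\xi\|_\infty\le\|T\|_{1\to2}\min(2\lambda_\omega,\|\xi\|)=\|T\|_{1\to2}\|\xi\|E^{-1/2}.
\]
H\"older's inequality gives $\|\xi\|^2\le\|F\|_p\|T^*\xi\|_\infty^{2\delta}\|T^*\xi\|^{1-2\delta}$. Using Lemma \ref{lem:T} and the definition of $E$, we obtain
\begin{equation}\label{key}
K_1^{2\nu}\|\xi\|^2\le C\min\big\{K_1^{-2s_1^*}K_2^{-2s_2^*}(E/Q)^{-2\delta},\ \ K_1^{2\nu}\lambda_\omega^2E\big\}.
\end{equation}
If $p>2$, the Riesz--Thorin theorem and Lemma \ref{lem:T} give $\|\xi\|\le\|TF\|\le CK_1^{-\nu}(r_2W_{j_1}(r_1))^{-\delta}\|F\|_p$. So (\ref{key}) holds with $E=E_\omega$ and $Q=r_1/W_{j_1}(r_1)$.

Apply $\min(x,y)\le x^{1-d}y^d$ to (\ref{key}). The result is a power of $E$, so for $p\le2$ it is largest at $E=1$ or $E=E_\omega$. It is thus at most $C(n^{-1}\ln^2n)^d$ times the product of
\[
\big(K_1^{-2s_1^*}(E_1/Q)^{-2\delta}\big)^{1-d}\big(K_1^{2\nu}r_1^{-\beta_1}E_1\big)^d
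\quad\text{and}\quad
\big(K_2^{-2s_2^*}E_2^{-2\delta}\big)^{1-d}\big(r_2^{-\beta_2}E_2\big)^d,
\]
where $E_i\in\{1,r_iK_i\}$, and $E_i=r_iK_i$ if $p>2$. With $r_1=K_1^{-\tau}$, the first factor is bounded by $H(d)$. The second factor is a power of $r_2$, so it is largest at $r_2=1$ or $r_2=1/K_2$. There it is at most one, because $d\le\dr$. $\Box$

\medskip\noindent
\underline{\bf Part (i).} Put $z_\omega=T_\omega f=T_\omega X_\bj f$ and $\xi_\omega=z_\omega-\widehat z_\omega$. Suppose that $\zeta_\omega\in\cC_\omega(T_\omega)$ for all $\omega$. Then $z_\omega$ lies in the convex set over which $\widehat z_\omega$ minimizes the norm. Hence $\xi_\omega\in2\cC_\omega(T_\omega)$ and $\ip{\widehat z_\omega}{\xi_\omega}\ge0$, that is, $\|\xi_\omega\|^2\le\ip{z_\omega}{\xi_\omega}$. So Lemma \ref{lem:key} applies with $F=X_\bj f$.

By (\ref{blocks}), the terms of $f=\sum_\bj G^{-1}D_\bj Gf$ with $\max(j_1,j_2)>J$ have total norm $O(n^{-1/2})$. There are $O(\ln^2n)$ remaining levels, each with $O(\ln^2n)$ disjoint sets $S_\omega$. Therefore
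\[
\|\widehat f-f\|\le Cn^{-1/2}+C\sum_{j_1,j_2\le J}\Big(\sum_{r_1,r_2}K_1^{2\nu}\|\xi_\omega\|^2\Big)^{1/2}\le Cn^{-d/2}\ln^4n .
\]
One always has $\|\widehat z_\omega\|\le\|z_\omega+\zeta_\omega\|$. By Lemma \ref{lem:dev} and the Cauchy--Schwarz inequality, the complementary event contributes $O(1/n)$ to the risk.

Finally, $b=0$ is allowed for every kernel. The points in $H(d)$ then lie in the convex hull of $(0,0)$, $(1,1)$ and $(0,\beta_1)$ if $p\le2$, and of $(1,1)$ and $(1,\beta_1)$ if $p>2$. This proves $H(d_-)$.

\medskip\noindent
\underline{\bf Part (ii).} Fix $0<\epsilon<\min(s_1',s_2')-1/2$ and an integer $i_0$, chosen below, with $2^{i_0}\ge4L$. Let $\tilde G$ be convolution with $\tilde g$, and put
\[
D_j'\phi=X_j(w_{j+i_0}\phi),\qquad T_\omega'=1_{S_\omega}X_\bj\tilde G .
\]
Let $\check f$ be the element of smallest norm in the closed convex set
\[
\big\{f'\in B:\ 1_{S_\omega}D_\bj'(\widetilde Y-Gf')\in\cC_\omega(T_\omega')\text{ for all }\omega\big\},
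\]
and let $\check f=0$ if this set is empty. The proof of Lemma \ref{lem:dev} used only (\ref{ker}) and the degrees of the polynomials in the range of $T_\omega^*$, so it applies to $D_j'$ and $T_\omega'$. Since the loss of $\check f$ is bounded, we may assume that $f$ belongs to the set. Then $\bar f=\check f-f\in2B$, and
\[
\xi_\omega:=1_{S_\omega}D_\bj'G\bar f\in2\cC_\omega(T_\omega').
\]

Choose $\bj$ maximizing $(K_1K_2)^\epsilon\|\Delta_\bj\bar f\|$, and put $\kappa=\|\Delta_\bj\bar f\|$. Summing a geometric series gives $\|\bar f\|\le C(K_1K_2)^\epsilon\kappa$. If $\max(j_1,j_2)>J$, this is $O(n^{-1/2})$ by (\ref{blocks}). So let $j_1,j_2\le J$.

The operator $D_j'-X_j$ has norm bounded independently of $i_0$. It depends only on the frequencies $2^{j+i_0+1}\le|m|\le(4L+2)2^{j+i_0}$, and so it equals $(D_j'-X_j)X_{j+i_0}$. Expanding the tensor product and using the maximality of $\bj$, we get
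\begin{equation}\label{alias}
\|(D_\bj'-X_\bj)G\bar f\|\le C2^{-\epsilon i_0}K_1^{-\nu}\kappa,\qquad \|D_\bj'G\bar f\|\le CK_1^{-\nu}\kappa,
\end{equation}
with $C$ independent of $i_0$.

Let $F=\Delta_\bj^2\bar f$. Then $X_\bj F=F$, $\|F\|_p\le CK_1^{-s_1}K_2^{-s_2}$ and $\|\tilde GF\|\le CK_1^{-\nu}\kappa$. Parseval's identity and the hypothesis on $g_m/\tilde g_m$ give
\[
\ip{\tilde GF}{X_\bj G\bar f}\ge cK_1^{-2\nu}\kappa^2 .
\]
By (\ref{alias}), we can fix $i_0$ so large that this remains true, with $c/2$, when $X_\bj$ is replaced by $D_\bj'$. The left side then becomes $\sum_{r_1,r_2}\ip{T_\omega'F}{\xi_\omega}$. Hence, for some $\omega$ at this level,
\begin{equation}\label{chain}
\kappa^2\le CK_1^{2\nu}\ip{T_\omega'F}{\xi_\omega}\ln^2n\le CK_1^\nu\kappa\|\xi_\omega\|\ln^2n .
\end{equation}
The first inequality in (\ref{chain}) and the second in (\ref{alias}) show that $\|\xi_\omega\|^2\le C\ip{T_\omega'F}{\xi_\omega}\ln^2n$. Thus Lemma \ref{lem:key}, for the kernel $\tilde g$, applies to $\xi_\omega/(C\ln^2n)$ and gives $K_1^{2\nu}\|\xi_\omega\|^2\le Cn^{-d}\ln^6n$. By (\ref{chain}), $\|\bar f\|^2\le Cn^{4\epsilon-d}\ln^{10}n$. Since $\epsilon$ is arbitrarily small, the proof is complete. $\Box$

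\medskip
For the kernels (\ref{phase}) and $j\ge1$, each of $K^{-1/2}\Gamma_j$, $K^\nu G\psi_{j0}$ and $\Psi_j$ is twice the real part of a sum
\[
F(t)=K^{-1/2}\sum_{m\ge1}\Phi(m/K)\,\ex(\pm\theta(m)+mt).
\]
Here $\Phi$ is supported in a fixed compact subset of $(0,\infty)$, and each of its derivatives is bounded uniformly in $j$. The next lemma collects the bounds that we need. The methods are classical, and part (iii) is a localized form of Weyl's inequality.

\begin{lemma}\label{lem:sums}
(i) Let $\theta=\theta_\gamma$. Then $\|F\|_\infty\le CK^{(1-\gamma)/2}$ and $\|F\|_1\le CK^{(\gamma-1)/2}$. For some $C_0\ge1$ and all $k$, one has $|F(t)|\le C_kK^{1/2}(K|t|)^{-k}$ when $|t|\ge C_0K^{\gamma-1}$.

(ii) Let $\theta(m)=am^2$, and let $b/k$ be a fraction with $|a-b/k|\le K^{-2}$. Then $\|F\|_1\le C(k/K)^{1/2}$.

(iii) Let $\theta(m)=am^2$, and let $b/k$ be a reduced fraction with $|2a-b/k|\le k^{-2}$. Then, for $1/K\le r\le1$,
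\[
\sup_y\int_{|t-y|\le r}|F|^2\le C\Big(r+\frac1k+\frac{rk}K\Big),\qquad \|F\|_\infty^2\le C\Big(\frac Kk+\frac kK\Big).
\]
\end{lemma}

\noindent{\it Proof.} (i) Van der Corput's test bounds an exponential sum over an interval of length $O(K)$ by $C(K\lambda^{1/2}+\lambda^{-1/2})$ when the second derivative of the phase has order $\lambda$ (Graham and Kolesnik (1991, Theorem 2.2)). Taking $\lambda=K^{\gamma-2}$ and summing by parts gives the uniform bound for $0<\gamma<1$. It is trivial for $\gamma=0$, and for $\gamma=1$ it follows from the Rudin--Shapiro bound.

The tail bound is vacuous for $\gamma=1$. For $\gamma<1$ and $-1/2\le t\le1/2$, Poisson summation gives
\[
F(t)=K^{1/2}\sum_{l\in\mathbb Z}\int\Phi(y)\,\ex\big(\pm K^\gamma y^\gamma+K(t+l)y\big)\,dy .
\]
If $|t|\ge C_0K^{\gamma-1}$, the first derivative of the phase has modulus at least $K|t+l|/2$, and its higher derivatives are $O(K^\gamma)$. Repeated integration by parts gives the tail bound. The $L^1$ bound follows from the other two.

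(ii) The factor $\ex(\pm(a-b/k)m^2)$ can be absorbed into $\Phi$. The remaining factor is $k$-periodic, so it equals $\sum_{l=0}^{k-1}c_l\ex(lm/k)$ with $\sum|c_l|^2=1$, and hence $\sum|c_l|\le\sqrt k$. Now apply (i) with $\gamma=0$ to each of the $k$ translates.

(iii) Write $|y|_\TT$ for the distance from $y$ to $\mathbb Z$. The $l$-th Fourier coefficient of $|F|^2$ vanishes for $|l|>CK$. By Poisson summation, its modulus is
\[
K^{-1}\Big|\sum_m\Phi\Big(\frac{m+l}K\Big)\overline{\Phi\Big(\frac mK\Big)}\ex(\pm2alm)\Big|\le C(1+K|2al|_\TT)^{-2}.
\]
For $0<|l-l'|\le k/2$, one has $|2a(l-l')|_\TT\ge1/(2k)$. Splitting into runs of $\lfloor k/2\rfloor+1$ consecutive integers, we see that the sum of these moduli over $|l|\le H$ is at most $C(1+H/k)(1+k/K)$. Taking $H=CK$ gives the uniform bound. For the integral, majorize the indicator of $\{|t|\le r\}$ by $Cr$ times the Fej\'er kernel of order $\max(1,\lfloor1/(2r)\rfloor)$, and take $H=1/r$. $\Box$

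\medskip\noindent
{\bf Proof of Theorem \ref{th:pow}.} Lemma \ref{lem:sums}(i) gives (\ref{focus}), so $R(B)\ge cn^{-d(\gamma)}$. Its tail bound also gives $\|G\psi_{jk}\|_{h_1}^2\le CK^{-2\nu-(1-\gamma)\beta_1}$ for $0\le k<K^\gamma$. Apply Lemma \ref{lem:cube} to the first $\lceil K^u\rceil$ wavelets, with $\tau=1-\gamma$, once for $u=0$ and once for $u=\gamma$. This yields the other two terms of $d_\gamma$.

For the upper bound, Lemma \ref{lem:sums}(i) implies $Q_j(r)\le C\min(1,rK^{1-\gamma})$. To bound $W_j(r)$, split a function $\phi$ with $\|\phi\|_\infty\le1$ at $|y|=r+C_0K^{\gamma-1}$. By Parseval's identity, the inner part contributes $O(r+K^{\gamma-1})$. By the tail bound, the convolution of $\Gamma_j$ with the outer part is bounded on $|t|\le r$. Hence $W_j(r)\le C(r+K^{\gamma-1})$.

We may therefore take $b(\tau)=(\tau-1+\gamma)_+$ if $p\le2$, and $b(\tau)=\min(\tau,1-\gamma)$ if $p>2$. Since $\cH_d$ is convex, it suffices to check $\tau=0$, $1-\gamma$ and $1$. The resulting points are among
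\[
(0,0),\quad(1,1),\quad\big(0,(1-\gamma)\beta_1\big),\quad\big(\gamma,\gamma+(1-\gamma)\beta_1\big),\quad(\gamma,\beta_1).
\]
So $H(d_\gamma)$ holds, and Theorem \ref{th:up}(i) applies. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:chirp}.} We begin with a choice of denominators. Suppose that $a$ is irrational and $\mu(a)<\mu<\infty$. Then $|2a-b/k|\ge ck^{-\mu}$ for all fractions. Given $1/K\le r\le1$, put $H=(K/r)^{1-1/\mu}$. Dirichlet's theorem supplies a reduced fraction with $k\le H$ and $|2a-b/k|\le1/(kH)$, and then $k\ge c(K/r)^{1/\mu}$. By Lemma \ref{lem:sums}(iii), at all levels,
\begin{equation}\label{dioph}
Q_j(r)\le C\big(r+(r/K)^{1/\mu}\big),\qquad \|\Psi_j\|_\infty^2\le CK^{1-2/\mu},
\end{equation}
where the second bound uses the denominator chosen for $r=1/K$.

Next, suppose that (\ref{focus}) holds at infinitely many levels. The sequence of grids contains sample sizes $n=K^{2(s_1^*+\gamma\delta)+2\nu+\beta_1+o(1)}$ for these $K$. By (\ref{cube}) and the phase-free bounds, the lower limit in the theorem is then at most $d(\gamma)$.

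\medskip\noindent
\underline{Case 1: $a$ rational.} Lemma \ref{lem:sums}(ii) gives $\|\Psi_j\|_1\le CK^{-1/2}$ and $\|\Gamma_j\|_1\le C$. Thus (\ref{focus}) holds with $\gamma=0$ at all levels and for all $p$. Also $W_j(r)\le Cr$, so $H(d(0))$ holds for $p>2$ with $b(\tau)=\tau$. For $p\le2$ it holds for every kernel.

\medskip\noindent
\underline{Case 2: $a$ irrational, $p\le2$.} By (\ref{dioph}), we may take $b(\tau)=\min\{\tau,(1+\tau)/\mu\}$. The points in $H(d)$ lie in the convex hull of
\[
(0,0),\quad(1/\mu,0),\qquad(1,1),\quad(1+1/\mu,1),\qquad(2/\mu,\beta_1),\quad(1,\beta_1).
\]
Since $\delta\ge0$, increasing the first coordinate preserves membership in $\cH_d$. So $H(d(2/\mu))$ holds, and we let $\mu\downarrow\mu(a)$. If $\mu(a)=\infty$, we use $H(d_-)$ instead.

If $\mu(a)=2$, Theorem \ref{th:low} gives the matching lower bound for all $n$. Otherwise take $2<\mu<\mu(a)$. For infinitely many fractions, $|a-b/k|\le k^{-\mu}$. Let $K$ be the largest power of two not exceeding $k^{\mu/2}$. Lemma \ref{lem:sums}(ii) gives (\ref{focus}) with $\gamma=2/\mu$ at these levels. Let $\mu\uparrow\mu(a)$.

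\medskip\noindent
\underline{Case 3: $a$ irrational, $p>2$.} The upper bound follows from $H(d_-)$. There are infinitely many reduced fractions with $|2a-b/k|\le k^{-2}$. For $K\asymp k$, Lemma \ref{lem:sums}(iii) gives (\ref{focus}) with $\gamma=1$. If $\mu(a)=2$, then (\ref{dioph}) gives (\ref{focus}) at all levels for every $\gamma<1$, so the limit exists. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:gen}.} Call a phase $\tilde\theta$ flat if
\[
\sup_t\Big|\sum_{m=1}^k(1+m)^\nu|g_m|\,\ex(\tilde\theta(m)+mt)\Big|=O\big(\sqrt{k\ln k}\big),\qquad k\to\infty .
\]
Let $\mathcal O$ be the union of the open balls of radius $1/4$ centered at flat phases. It is open. To see that it is dense, take any $\theta$ and independent symmetric signs $\epsilon_m'$. For bounded coefficients $c_m$, almost surely $\sup_t|\sum_{m\le k}\epsilon_m'c_m\ex(mt)|=O(\sqrt{k\ln k})$ (Salem and Zygmund (1954)). Since $\ex(\epsilon_m'/4)=i\epsilon_m'$, the phase $\theta+\epsilon'/4$ is almost surely flat. For such signs, $\theta+y\epsilon'\in\mathcal O$ for all $0<y\le1/4$, and we may let $y\to0$.

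For a flat phase, summation by parts gives $\|\Gamma_j\|_\infty^2\le C(1+j)K$. So we may take $b(\tau)=\tau-\epsilon$ for any $\epsilon>0$. If $d<d(1)$, the points $(0,0)$, $(1,1)$ and $(1,\beta_1)$ are interior to $\cH_d$, and therefore $H(d)$ holds. Every kernel $g$ with phase in $\mathcal O$ satisfies $\inf_m\operatorname{Re}(g_m/\tilde g_m)>0$ for a kernel $\tilde g$ with flat phase. Theorems \ref{th:up}(ii) and \ref{th:low} give the rate. If $\beta_1\le1$, then $\rho(1,\beta_1)\ge\rho(1,1)$, so $d(1)=\dr$. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:adapt}.} (i) The phase $\epsilon_m/8$ is at distance $1/8$ in $\TT$ from both $\theta_0(m)$ and $\theta_1(m)$. By the proof of Theorem \ref{th:pow}, the corresponding kernels satisfy $H(d(0))$ and $H(d(1))$, respectively. Apply Theorem \ref{th:up}(ii) with each of them, and then Theorem \ref{th:low}.

(ii) Besides the two terms involving $s_2$, the minimum defining $d_+$ contains
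\[
\frac{2s+1}{2s+2\nu+2},\qquad\frac{2s}{2s+2\nu},\qquad\frac{2s+1}{2s+1+2\nu+\beta_1}\qquad\text{for }B',
\]
\[
\frac{2s}{2s+2\nu+1},\qquad\frac{2s+1}{2s+1+2\nu},\qquad\frac{2s+1}{2s+1+2\nu+\beta_1}\qquad\text{for }B''.
\]
All of these exceed $\bar d$, because $\beta_1>1$. The first claim thus follows from (i). Both balls have $d_-=\bar d$, so (\ref{est}) gives the upper bound on their union.

For the lower bound, note that $\ex(-\epsilon_m/8)=(1+\ex(-\epsilon_m/4))/\sqrt2$. By Lemma \ref{lem:sums}(i) with $\gamma=0$ and $\gamma=1$, we can write $\Psi_j=F'+F''$, where both terms are real, have the spectrum of $\psi_{j0}$, and satisfy
\[
\|F'\|_1\le CK^{-1/2},\qquad\|F''\|_\infty\le C .
\]
For $\kappa=cK^{-s}$ with $c$ small, $f'=\kappa F'$ lies in $B'$ and $f''=-\kappa F''$ lies in $B''$. Their difference is $\kappa\Psi_j$. Choose $K^{2s+2\nu+\beta_1}\asymp n$. The Kullback divergence between the two laws is at most (\ref{KL}) with $\tau=1$. It is bounded as before, since $s_1'=s$ for both balls. The two-point bound gives $R(B'\cup B'')\ge c\kappa^2\ge cn^{-\bar d}$. $\Box$

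\medskip\noindent
{\bf Proof of Theorem \ref{th:prof}.} Here $d_+=\dr$. The phase-free lower bounds use only the moduli, profile by profile, so they remain valid. For the upper bound we may assume $p\le2$, because for $p>2$ the ball is contained in the one with $p=2$, which has the same $d_-$ and the same condition (\ref{grid}).

Use the tensor Meyer basis, counting the constant function as an extra level with $K=1$. The coefficients of $f$ at level $\bj$ satisfy $\|c_{\bj\cdot}\|_{\ell^p}\le CK_1^{-s_1^*}K_2^{-s_2^*}$. Let $G_l$ be the convolution on profile $l$, put $U_{k_1l}=(G_l^*)^{-1}\psi_{j_1k_1}$, and define weights by $\ip{\Pi_2y}{\psi_{j_2k_2}}=\sum_l\pi_{k_2l}y_l$. Set
\[
\tilde c_{\bj\mathbf k}=\sum_l\pi_{k_2l}\ip{\Pi_1Y_{\cdot l}}{U_{k_1l}},\qquad
v_{\bj\mathbf k}=M\sum_l\pi_{k_2l}^2\|U_{k_1l}\|_{1/h_1}^2 .
\]
Since $s_2'>1/2$, one has $\|\Delta_jf(\cdot,x)\|\le CK^{-s_1'}$ for all $x$. So (\ref{interp}) gives $\|(1-\Pi_1)G_lf(\cdot,x_l)\|_{h_1}\le Cn^{-1/2}$. Together with (\ref{stab}), A.1 and the Cauchy--Schwarz inequality, this shows that $\tilde c_{\bj\mathbf k}$ differs from the corresponding coefficient of $\Pi_2f$ by a variable with $\psi_2$-norm at most $C(v_{\bj\mathbf k}/n)^{1/2}$. Multiplying the analogue of (\ref{interp}) in $x$ by the largest arc length, we also get
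\[
\|f-\Pi_2f\|^2\le CM^{-2s_2'/(1+\beta_2)}\le Cn^{-d_-}.
\]
Soft-threshold the coefficients with $j_1,j_2\le J$ at $(v_{\bj\mathbf k}/n)^{1/2}\ln n$. Soft thresholding is $1$-Lipschitz, so the risk is at most
\begin{equation}\label{oracle}
Cn^{-d_-}+C\sum_{j_1,j_2\le J}\sum_{\mathbf k}\min\big\{c_{\bj\mathbf k}^2,\ v_{\bj\mathbf k}n^{-1}\ln^2n\big\}.
\end{equation}

For any set of $k$ indices $k_1$, the function $\sum_{k_1}U_{k_1l}^2$ has integral at most $CkK_1^{2\nu}$. By Bessel's inequality, it is bounded by $CK_1^{2\nu+1}$. Splitting at $|t|=k/K_1$ shows that its integral against $1/h_1$ is at most $CkK_1^{2\nu}(K_1/k)^{\beta_1}$. Also, by (\ref{stab}) and duality, $M\sum_l\pi_{k_2l}^2\le C\|\psi_{j_2k_2}\|_{1/h_2}^2\le Cr_2^{-\beta_2}$ when $k_2/K_2\in S_{j_2,r_2}$. Hence, for each such $k_2$, the $k$-th largest of the $v_{\bj\mathbf k}$ is at most $CK_1^{2\nu}(K_1/k)^{\beta_1}r_2^{-\beta_2}$.

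Group the indices by the shell of $k_2/K_2$ and by the rank $k\in[r_1K_1,2r_1K_1)$. A group contains $O(E_\omega)$ terms of (\ref{oracle}), each at most $\Lambda=CK_1^{2\nu}\lambda_\omega^2$. Let $\Sigma$ be their sum, and put $E=\max(1,\Sigma/\Lambda)\le CE_\omega$. Each term is at most $\Sigma/E$, so $\Sigma\le\|c_{\bj\cdot}\|_{\ell^p}^p(\Sigma/E)^{1-p/2}$, that is, $\Sigma\le\|c_{\bj\cdot}\|_{\ell^p}^2E^{-2\delta}$. Thus $\Sigma$ is bounded by the right side of (\ref{key}) with $Q=1$, which is $O(n^{-d_-}\ln^2n)$. There are $O(\ln^4n)$ groups, and the result follows. $\Box$

\end{document}
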